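# When Investment Herding Moves Prices: Aggregate Crowding-Out and Self-Fulfilling Equilibria in a Leader–Follower Economy

Claude

*Autonomous unpublished manuscript*

**Abstract.** A household that imitates another household's portfolio consumes less when asset prices are held fixed. We study this crowding-out effect when the stock market must clear. The economy has leading and following households with different exponential utilities, an infinite horizon, a Brownian dividend, and a fixed interest rate. We prove that an equilibrium exists for all parameter values. In every equilibrium, herding strictly lowers aggregate consumption at the given level of savings and dividends. Further results hold when the discount rate equals the interest rate and the interest rate lies below an explicit bound. If the leaders are the less risk-averse type, then every Markov equilibrium overprices the stock at all times, and all Markov equilibria come from a single solution of a differential system. If, in addition, the risk aversions differ enough and the dividend is volatile enough, then herding is self-fulfilling. For every positive herd coefficient, an open set of initial funds supports at least three equilibria with different aggregate consumption, although the economy without herding has exactly one. For equal populations, a ratio of risk aversions above the golden ratio is a sufficient difference.

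## 1 Introduction

Investment herding matters to macroeconomic policy because it may distort asset prices and depress consumption. These two concerns are linked. When many households imitate the same portfolio, they change the risk premium, and the premium changes what every household can afford to consume. Thus the response of one household at fixed prices does not determine the response of the economy.

Wang and Zhao [1] added a quadratic herding penalty to Merton's consumption problem [2]. For deterministic decisions, they showed that the follower's consumption falls, which they called the *crowding-out effect*. The works in [3–5] use this type of penalty to study investment, mutual influence, and regulation. All of these works take the return of the risky asset as given.

Equilibrium effects are known for other mechanisms. The work in [6] shows that concern for a benchmark raises stock prices, and the work in [7] derives herding from competition for local resources. Portfolio constraints can create multiple equilibria when there are several goods or stocks [8, 9]. In continuous time, even existence is delicate once volatility is endogenous. The work in [10] proves it under trading costs for sufficiently similar risk aversions, and the works in [11, 12] treat limited participation. These results do not cover the penalty of [1]. That penalty is added to utility, so its weight relative to consumption grows as the follower becomes richer. The strength of herding therefore depends on the prices that herding produces.

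In this work, we clear the stock market in an infinite-horizon version of [1] with adapted decisions and unequal risk aversions. We prove the following.

- An equilibrium exists for all parameter values (Theorem 1).
- In every equilibrium, herding crowds out aggregate consumption at given savings and dividends (Theorem 2).
- Suppose that the discount rate equals the interest rate and that the bound (21) holds. In Markov equilibria, crowding-out then increases with the intensity of herding. With less risk-averse leaders, the stock is always overpriced, and the equilibrium system has a unique admissible solution (Theorems 3 and 4).
- In that setting, a sufficient gap in risk aversion and a volatile dividend make herding self-fulfilling on an open set of initial funds (Theorem 5).

We use several established ideas. Bounding each agent by a no-trade position and the aggregate by market clearing comes from the theory of incomplete-market equilibria [13]. The link between exponential utility and entropy is classical [14]. The uniqueness proof uses the sign-counting theorem of Schwarz and Smillie [15, 16].

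Section 2 defines the problem, and Section 3 solves it. Section 4 analyzes the crowding-out effect, Section 5 proves multiplicity, and Section 6 concludes.

## 2 Problem Definition

Information is generated by a standard Brownian motion $B$. A risk-free asset pays the fixed rate $r>0$. A stock in unit supply pays the dividend $Y(t)=Y_0+\mu t+rsB(t)$, where $s>0$. Its price satisfies

$$dS=(rS-Y+v\Sigma)\,dt+\Sigma\,dB, \tag{1}$$

where the Sharpe ratio $v$ and the volatility $\Sigma$ are endogenous.

Following households $\mathsf H_1$ and leading households $\mathsf H_2$ have masses $m_1,m_2>0$, with $m_1+m_2=1$, and take prices as given. Household $\mathsf H_i$ starts with one share and $x_i$ in the risk-free asset. Its investment $I_i$ is measured in units of risk, which corresponds to $\sigma I_i$ in [1]. Thus one share is an investment of $\Sigma$. With real-valued consumption $C_i$, its fund satisfies

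$$dX_i=(rX_i+vI_i-C_i)\,dt+I_i\,dB,\qquad X_i(0)=x_i+S(0). \tag{2}$$

A progressively measurable process $U$ is *tempered* if each moment of $|U(t)|$ is bounded by a polynomial in $t$. A decision is *admissible* if $I_i$, $C_i$, and $X_i$ are tempered. If $dM=-\kappa M\,dB$ with $\kappa$ bounded and $U$ is tempered, then Hölder's inequality with an exponent close to one on $M$ gives

$$\mathbb E|M(t)U(t)|=O(e^{rt/2}). \tag{3}$$

### 2.1 The Leading Household's Optimization Problem

Let $\rho>0$ be the decay coefficient and $\beta_i>0$ the risk aversion of $\mathsf H_i$. We assume $\beta_1\ne\beta_2$ throughout. The leader maximizes

$$J_2=-\mathbb E\int_0^\infty e^{-\rho rt}\,\frac{e^{-\beta_2C_2}}{\beta_2}\,dt. \tag{4}$$

### 2.2 The Following Household's Optimization Problem

Given $I_2$ and the herd coefficient $\theta\ge0$, the follower maximizes

$$J_1=-\mathbb E\int_0^\infty e^{-\rho rt}\left[\frac{e^{-\beta_1C_1}}{\beta_1}+\frac\theta2(I_1-I_2)^2\right]dt. \tag{5}$$

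### 2.3 The Market Equilibrium

An *equilibrium* consists of a price (1), with $v$ bounded and $S,\Sigma$ tempered, and optimal admissible decisions that clear the market:

$$m_1I_1+m_2I_2=\Sigma.$$

We require equilibrium consumption to be continuous and both objectives to be finite. Table 1 lists the constants used below.

**Table 1: Notations**

| Notation | Meaning |
|---|---|
| $\varepsilon=(1-\rho)r$ | Interest rate minus discount rate |
| $\tau_i=1/(r\beta_i)$ | Risk tolerance of $\mathsf H_i$ |
| $a=m_1\tau_1,\ b=m_2\tau_2,\ \tau=a+b$ | Group and total risk tolerances |
| $\Delta=\tau_2-\tau_1$ | Positive when the leader is less risk averse |
| $\ell_\infty=\tau_1/\tau_2$ | Ratio of risk tolerances |
| $\bar v=s/\tau$ | Sharpe ratio without herding |

## 3 The Solution of the Equilibrium Problem

### 3.1 The Optimal Decisions and the Rational Equilibrium

Let $M_i=e^{\varepsilon t-\beta_iC_i}$, $\theta_1=\theta$, $\theta_2=0$, and $n=I_1-I_2$.

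**Lemma 1.** *In an equilibrium, each $M_i$ is a martingale, and*

$$dM_i=-\kappa_iM_i\,dB,\qquad v-\kappa_i=\theta_ie^{\beta_iC_i}n. \tag{6}$$

*Conversely, for bounded $v$, an admissible decision satisfying (6) with bounded $\kappa_i$ is optimal.*

*Proof.* On an event $E$ known at time $t$, transfer a small amount of consumption between two later bounded intervals through the risk-free asset. Optimality shows that $\mathbb E[1_EM_i(u)]$ is constant for almost all $u>t$. Hence $M_i$ agrees almost everywhere with a continuous martingale. Being continuous, it is that martingale, and martingale representation gives $\kappa_i$.

Next take a bounded process $H$ and put $U=\int H(v\,dt+dB)$. Let $H$ vanish after a bounded stopping time up to which $U$, $M_i$, and $\int\kappa_i^2dt$ are bounded. The perturbation $(H,rU)$ of $(I_i,C_i)$ changes $X_i$ by $U$. Its first variation is

$$\mathbb E\int_0^\infty e^{-rt}M_iH\,\big(v-\kappa_i-\theta_ie^{\beta_iC_i}n\big)\,dt.$$

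This vanishes for every such $H$, which proves (6).

Conversely, let $(\hat I,\hat C,\hat X)$ be the difference between another admissible decision and the given one. By concavity, Itô's formula, and (3), the gain from deviating is at most

$$\mathbb E\int_0^\infty e^{-rt}M_i\big[\hat C-(v-\kappa_i)\hat I\big]dt=-\lim_{T\to\infty}e^{-rT}\,\mathbb E[M_i(T)\hat X(T)]=0.\qquad\square$$

The first equation in (6) is equivalent to

$$dC_i=r\tau_i\big[(\varepsilon+\kappa_i^2/2)\,dt+\kappa_i\,dB\big]. \tag{7}$$

For $\theta=0$, Lemma 1 verifies the *rational equilibrium*

$$v=\bar v,\quad \bar S=\frac Yr+\frac\mu{r^2}-\frac{s\bar v}r,\quad I_i=\tau_i\bar v,\quad C_i=rX_i-\tau_i\Big(\varepsilon-\frac{\bar v^2}2\Big).$$

Let $\mathbb E^v$ denote expectation under the density process $\mathcal E(-\int v\,dB)$. By (1) and (3), every equilibrium satisfies

$$S(t)-\bar S(t)=s\,\mathbb E^v_t\int_t^\infty e^{-r(u-t)}\big(\bar v-v(u)\big)\,du. \tag{8}$$

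### 3.2 The Equilibrium System

Let $\theta>0$ and define the *herding intensity* $z=\ln\theta+\beta_1C_1$. Writing $\kappa=\kappa_1$, we have

$$dz=(\varepsilon+\kappa^2/2)\,dt+\kappa\,dB,\qquad v-\kappa=e^zn,\qquad \kappa_2=v.$$

Put $c_i=\tau_i\varepsilon/r-\mu/r^2$ and

$$h_i=X_i-S-(C_i-Y)/r-c_i. \tag{9}$$

Market clearing gives $I_i=\Sigma+n_i$, where $n_1=m_2n$ and $n_2=-m_1n$. From (1), (2), and (7),

$$dh_i=(rh_i+vn_i-\tau_i\kappa_i^2/2)\,dt+(s+n_i-\tau_i\kappa_i)\,dB. \tag{10}$$

We call an equilibrium *Markov* if $\kappa>0$, $v$, and $n$ are continuous functions of $z$, and each $h_i$ is a bounded $C^2$ function of $z$ with bounded derivative. Set

$$w=1/\kappa,\qquad \ell=vw,\qquad \eta=nw,\qquad R_h=rh-\varepsilon h'.$$

Then $\ell=1+e^z\eta$, and matching coefficients in (10) gives

$$h_i'=w(s+n_i-\tau_i\kappa_i),\qquad h_i''+h_i'=w^2\big(2R_{h_i}+2vn_i-\tau_i\kappa_i^2\big). \tag{11}$$

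Define

$$f=h_1-h_2,\quad k=m_1h_1+m_2h_2,\quad P=f'-\Delta,\quad q=\frac1{1+\tau_2e^z},\quad \omega=e^zq=\frac{1-q}{\tau_2}.$$

Taking differences and weighted sums in (11), we obtain the equivalent system

$$\eta=qP,\qquad \ell=1+\omega P,\qquad sw=k'+a+b\ell, \tag{12}$$

$$f''=P+\omega(1+q)P^2+2w^2R_f, \tag{13}$$

$$k''+k'=2w^2R_k-a-b\ell^2. \tag{14}$$

Its solutions are real analytic. Since $\omega'=q\omega$, they also satisfy

$$\ell'=(1+q)\ell(\ell-1)+2\omega w^2R_f, \tag{15}$$

$$s(w'+w)=2w^2(R_k+b\omega R_f)+bq\,\ell(\ell-1). \tag{16}$$

A *profile* is a solution $(f,k)$ on $\mathbb R$ with $f,k,f',k'$ bounded and $w>0$. The system does not involve $\theta$ or the initial funds. These enter through (9) at time zero, which for the follower reads

$$\Phi(z(0))=x_1+Y_0/r-c_1+\tau_1\ln\theta,\qquad \Phi(z):=\tau_1z+h_1(z). \tag{17}$$

Thus every Markov equilibrium determines a profile and a root of (17).

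**Lemma 2.** *For every profile, $f',k'\to0$ as $z\to\pm\infty$, and*

$$\begin{aligned}
(rf,\ rk,\ \kappa,\ v)&\to(\Delta\bar v^2/2,\ s\bar v/2,\ \bar v,\ \bar v)&&(z\to-\infty),\\
(rh_i,\ \kappa,\ v)&\to(s^2/(2\tau_i),\ s/\tau_1,\ s/\tau_2)&&(z\to+\infty).
\end{aligned}$$

*Proof.* Any sequence of translates toward $-\infty$ or $+\infty$ has a subsequence converging in $C^2_{\rm loc}$. The limit is a bounded solution of the system with $q\equiv1$ or $q\equiv0$, respectively. It suffices to identify that limit.

A bounded $C^2$ function on $\mathbb R$ approaches its supremum along points where its derivative tends to zero and its second derivative has nonpositive upper limit. The symmetric statement holds for its infimum.

If $q\equiv1$, then $\ell=1$, and $w\to\tau/s$ along such points for $k$. Equation (14) gives $r\sup k\le s\bar v/2\le r\inf k$. So $k$ is constant and $w=1/\bar v$. The same argument in (13) gives $rf=\Delta\bar v^2/2$.

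If $q\equiv0$, then $\eta=0$, so $h_1'=sw-\tau_1$ and $h_1''+h_1'=2w^2R_{h_1}-\tau_1$. The same argument gives $rh_1=s^2/(2\tau_1)$ and $w=\tau_1/s$. Applying it to $h_2'=sw-\tau_2\ell$ and $h_2''+h_2'=2w^2R_{h_2}-\tau_2\ell^2$ gives $rh_2=s^2/(2\tau_2)$ and $\ell=\ell_\infty$. $\square$

A *Neumann solution* is a solution on a compact interval with $w>0$ and $f'=k'=0$ at both ends. Define

$$\Gamma(\ell)=\frac{s^2(a+b\ell^2)}{2(a+b\ell)^2}.$$

By the Cauchy–Schwarz inequality, $\Gamma\ge\Gamma(1)=s\bar v/2$. The function $\Gamma$ decreases on $(0,1)$ and increases on $(1,\infty)$, and $\Gamma(\ell_\infty)=\sum_im_is^2/(2\tau_i)$.

**Lemma 3.** *Every profile and every Neumann solution satisfies*

$$rh_i\le\frac{s^2}{2\tau_i},\qquad \frac{s\bar v}2\le rk\le\Gamma(\ell_\infty),\qquad \Delta f>0. \tag{18}$$

*Proof.* The limits in Lemma 2 satisfy (18), so it suffices to consider attained extrema. The second-derivative test also applies at Neumann endpoints.

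At a maximum of $h_i$, (11) gives $\tau_i\kappa_i=s+n_i$ and

$$rh_i\le\frac{\tau_i\kappa_i^2}2-vn_i=\frac{s^2-n_i^2}{2\tau_i}-(v-\kappa_i)n_i\le\frac{s^2}{2\tau_i}.$$

This also bounds $k$ above. By (12) and (14),

$$k'=0,\quad k''\ge0\quad\Longrightarrow\quad rk\ge\Gamma(\ell), \tag{19}$$

which gives the lower bound.

At a critical point of $f$, (13) reads $2rw^2f=f''+\Delta[1-\omega(1+q)\Delta]$. The bracket is positive because $\omega(1+q)=(1-q^2)/\tau_2$. Use a minimum of $f$ if $\Delta>0$ and a maximum if $\Delta<0$. $\square$

### 3.3 The Existence of Equilibrium

**Theorem 1.** *A profile exists for all parameter values. For every profile, every $\theta>0$, and all initial funds, (17) has a root, and each root defines a Markov equilibrium.*

*Proof.* **Step 1: Derivative bounds.** By Lemma 3, Neumann solutions are bounded independently of their interval. We show that their derivatives are too.

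Choose $\Lambda\ge1$. If $\varepsilon\ne0$, also require $|\varepsilon|\Lambda$ to exceed the uniform bounds on $r|f|$ and $r|k|$. On each component of $\{|f'|>\Lambda\}$, the function $R_f$ then has constant sign. For $\varepsilon=0$, this follows from (18).

By (13), there is a uniform constant $\Lambda_1$ such that, throughout that component, either $(\ln|f'|)'\le\Lambda_1|f'|$ or $(\ln|f'|)'\ge-\Lambda_1|f'|$. At both ends of the component, $|f'|=\Lambda$. Integrating from the appropriate end gives

$$|f'|\le\Lambda\exp(2\Lambda_1\|f\|_\infty).$$

Hence $\ell$ is uniformly bounded. The same argument in (14) then bounds $k'$.

**Step 2: The function $w$ cannot touch zero.** Suppose that a solution has $w\ge0$ and that $w$ vanishes at an interior point. There $w'=0$, so $\ell\in\{0,1\}$ by (16). Regard (15)–(16) as a system for $(\ell,w)$ with $R_f,R_k$ given. By uniqueness, $w\equiv0$ and $\ell$ is constant. Then $k'\equiv-a-b\ell<0$, which is incompatible both with Neumann conditions and with boundedness on $\mathbb R$.

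**Step 3: Construction of a profile.** Fix $L>0$. For $\xi\in\mathbb R^2$, solve (12)–(14) with value $\xi$ and zero derivative at $-L$. At that point, $\ell=1-\omega\Delta>0$, so $w(-L)$ is positive and independent of $\xi$.

Let $\mathcal U$ be the set of $(\xi,l)\in\mathbb R^2\times[0,2L]$ for which the solution exists and has $w>0$ on $[-L,-L+l]$. This set is relatively open and contains $\mathbb R^2\times\{0\}$. On it, define the continuous map

$$F(\xi,l)=\int_0^1(f'',k'')(-L+ul)\,du.$$

For $l>0$, its zeros are Neumann solutions. For $l=0$, we have $F(\xi,0)=2rw(-L)^2\xi+\text{constant}$, which has Brouwer degree one.

By Lemma 3, Steps 1 and 2, and continuous dependence on initial data, the zeros of $F$ form a compact subset of $\mathcal U$. The degree of $F(\cdot,l)$ is therefore independent of $l$ [17]. So a Neumann solution exists on $[-L,L]$. As $L\to\infty$, a subsequence converges locally to a bounded solution with bounded derivatives and $w\ge0$. By Step 2, it is a profile.

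**Step 4: Verification.** Take any profile. By Lemma 2 and (16), $\kappa$ is Lipschitz and lies between two positive constants. The functions $v$ and $n$ are bounded. Since $h_1$ is bounded, $\Phi$ maps onto $\mathbb R$, so (17) has a root. Let $z(t)$ be the strong solution of its equation started at any root.

The uniformly elliptic linear equation

$$\tfrac12\kappa^2p''+(\varepsilon+\tfrac12\kappa^2-v\kappa)p'-rp=sv$$

has a bounded solution with bounded derivative, given by the Feynman–Kac formula. Put

$$S=Y/r+\mu/r^2+p(z),\qquad \Sigma=s+\kappa p',\qquad I_i=\Sigma+n_i.$$

Then (1) holds and the market clears. Set $C_1=(z-\ln\theta)/\beta_1$. Define $C_2$ by (7), with its initial value fixed by (9), and define $X_i$ by (9). Equations (11) imply (2). All these processes are tempered, and (6) holds with bounded $\kappa_i$. Both objectives are finite, and Lemma 1 proves optimality. $\square$

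### 3.4 Analysis of the Equilibrium

**Implementation with the stock.** The function $\Sigma$ is analytic. It is not identically zero, since $p$ is bounded. Its zeros are therefore isolated, and $z(t)$ spends zero time on them. So $I_i$ is obtained by holding $I_i/\Sigma$ shares.

**Long-run prices.** If $\rho\le1$, the drift of $z$ is bounded below by a positive constant. Hence $z(t)\to\infty$ and $v(t)\to s/\tau_2$ almost surely. In the long run, the leaders alone determine the Sharpe ratio, however small their mass and the herd coefficient are.

## 4 The Crowding-Out Effect of Investment Herding on Aggregate Consumption

### 4.1 The Crowding-Out Consumption

Let $C=m_1C_1+m_2C_2$ be aggregate consumption, and let $A=m_1X_1+m_2X_2-S$ be aggregate risk-free savings. Then $dA=(rA+Y-C)\,dt$. The *crowding-out consumption* is

$$\mathscr C(t)=\Big[rA(t)+Y(t)+\frac\mu r-\varepsilon\tau-\frac{s\bar v}2\Big]-C(t).$$

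The bracket is what the rational economy would consume with the same savings and dividend. In particular, $\mathscr C(0)$ compares the two economies at identical endowments.

**Theorem 2.** *If $\theta>0$, then in every equilibrium, Markov or not, $\mathscr C(t)>0$ almost surely for each $t$. If $\theta=0$, the rational equilibrium is the only equilibrium.*

*Proof.* Let $\bar M=\mathcal E(-\bar vB)$ and

$$L_i(u)=\frac{M_i(u)\bar M(t)}{M_i(t)\bar M(u)}.$$

By (3), $A(t)=\mathbb E^{\bar v}_t\int_t^\infty e^{-r(u-t)}(C-Y)\,du$. Substituting $C_i=(\varepsilon u-\ln M_i)/\beta_i$ gives

$$\mathscr C(t)=\sum_i\frac{m_i}{\beta_i}\int_t^\infty re^{-r(u-t)}\,\mathbb E^{\bar v}_t[-\ln L_i(u)]\,du.$$

Since $\mathbb E^{\bar v}_tL_i(u)=1$, Jensen's inequality gives $\mathscr C(t)\ge0$.

On the event $\{\mathscr C(t)=0\}$, we have $\kappa_1=v=\bar v$ after time $t$. If $\theta>0$, then $n=0$ there, so $X_1-X_2$ has finite variation. But $X_1-X_2$ is the present value of $C_1-C_2$, which by (7) equals $(C_1-C_2)/r$ plus a constant. Its diffusion coefficient is $-\Delta\bar v\ne0$. Hence the event is null.

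If $\theta=0$, then $\kappa_i=v$. Evaluating $A(0)$ under $\mathbb E^v$ instead gives

$$\mathscr C(0)=-\frac\tau2\,\mathbb E^v\int_0^\infty re^{-rt}(v-\bar v)^2dt.$$

Since $\mathscr C(0)\ge0$, we obtain $v=\bar v$. The price and the decisions are then determined by (8), (7), and the budget equations. $\square$

In a Markov equilibrium, (9) and (18) give

$$\mathscr C=rk(z)-\frac{s\bar v}2\ \le\ \tilde{\mathscr C}:=\frac{m_1m_2\Delta^2s^2}{2\tau\tau_1\tau_2}. \tag{20}$$

For $\rho\le1$, Section 3.4 and Lemma 2 show that $\mathscr C(t)\to\tilde{\mathscr C}$ almost surely. This limit increases with dividend volatility. By contrast, volatility weakens the effect in [1], where the excess return cannot adjust.

### 4.2 The Influence of the Herding Intensity

From now on, we assume

$$\rho=1,\qquad r\le\frac{s^2}{\max\{\tau^2,\ \tau_1\tau_2\}}. \tag{21}$$

For equal masses, the inequality says $r\le\bar v^2$. The numerical experiments in [1] also use $\rho=1$ and interest rates below the squared Sharpe ratio.

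**Lemma 4.** *Under (21), every profile has $0<\ell<1$ if $\Delta>0$, and $\ell>1$ if $\Delta<0$. In both cases, $V:=a+k'\ge0$.*

*Proof.* By (15) and (18), $\ell'$ has the sign of $\Delta$ whenever $\ell\in\{0,1\}$. Together with $\ell(-\infty)=1$ and $\ell(+\infty)=\ell_\infty$, this proves the first assertion.

Suppose that $V<0$ on a maximal interval $(z_1,z_2)$. This interval is bounded because $V(\pm\infty)=a$. At its endpoints, $sw=b\ell$, so (14) gives $V'=w^2(2rk-s^2/b)$. Since $V'(z_1)\le0\le V'(z_2)$, we obtain $k(z_1)\le k(z_2)$. This contradicts $k'=V-a<0$ on the interval. $\square$

**Theorem 3.** *Assume (21). For every profile, $\mathscr C$ is strictly increasing in $z$, from $0$ to $\tilde{\mathscr C}$. If also $\beta_2<\beta_1$, then every Markov equilibrium satisfies $0<v(t)<\bar v$ and $S(t)>\bar S(t)$ at all times.*

*Proof.* First let $\Delta>0$. Define

$$G=\frac{2rwk}s-\ell,\qquad \varphi=\frac f{\tau_2+2e^{-z}},\qquad \Xi=(\tau_2+2e^{-z})^2\varphi'.$$

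Equations (14) and (15) become

$$swG=k''+V(1-\ell),\qquad \ell'=(1+q)\big[2rw^2\varphi-\ell(1-\ell)\big]. \tag{22}$$

Differentiation, using $sw'=k''+b\ell'$, gives

$$k''=0\quad\Longrightarrow\quad k'''=2rw^2k'+2bG\ell'\ \text{ and }\ G\ge0, \tag{23}$$

$$\ell'=0\quad\Longrightarrow\quad \ell''=2r(1+q)\big(w^2\varphi'+2w\varphi k''/s\big). \tag{24}$$

Moreover, $\Xi'+\Xi=(\tau_2+2e^{-z})(f''+f')$. Since $f'=e^{-z}(\ell-1)+\tau_2\ell-\tau_1$, we have

$$\Xi'+\Xi=(\tau_2+2e^{-z})\big[\ell'/\omega+\tau_2(\ell-\ell_\infty)\big]. \tag{25}$$

**Step 1: If $\ell>\ell_\infty$, $\ell'\ge0$, and $k'\le0$ at a point, then $\varphi'>0$ there.** We have $0<sw\le a+b\ell$. The function $(a+b\ell)^2/\ell$ is convex, with values $\tau_1\tau_2$ at $\ell_\infty$ and $\tau^2$ at $1$. Thus (21) gives $rw^2\le\ell$, and (22) gives $2\varphi\ge1-\ell$. Also,

$$\omega f'=\ell-1+(1-q)(1-\ell_\infty)>-q(1-\ell).$$

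Therefore $(1+q)\varphi'=\omega f'+2q\varphi>0$.

**Step 2: The end of a decreasing stretch.** Suppose that $k'<0$ somewhere. Since $k\le k(+\infty)$, there is a first zero $z_2$ of $k'$ to the right of that point. At $z_2$, we have $k''\ge0$ and $rk<\Gamma(\ell_\infty)$. By (19), $\ell(z_2)>\ell_\infty$.

By analyticity, $k''>0$ just to the left of $z_2$. Let $(z_1,z_2)$ be the largest such interval. It is bounded because $k$ is bounded. At $z_1$, we have $k'<0$, $k''=0$, and $k'''\ge0$. Hence $\ell'(z_1)>0$ by (23).

Let $z_*$ maximize $\ell$ on $[z_1,z_2]$. Then $z_*>z_1$, $\ell'(z_*)\ge0$, and $\ell(z_*)>\ell_\infty$. Step 1 gives $\varphi'(z_*)>0$. If $\ell'(z_*)=0$, then (24) gives $\ell''(z_*)>0$, contradicting maximality. So $z_*=z_2$, and both $\ell'$ and $\Xi$ are positive at $z_2$.

**Step 3: Unbounded growth.** If $k''(z_2)=0$, then $G(z_2)>0$ by (22), and $k'''(z_2)>0$ by (23). Hence $k''$, $\ell'$, and $\Xi$ are all positive just to the right of $z_2$.

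Suppose that one of them first vanishes at $z_3>z_2$. On $(z_2,z_3]$, we have $k'>0$ and $\ell>\ell_\infty$. By (25), $\Xi(z_3)>0$. By (24), $\ell'$ cannot reach zero from above at $z_3$, and by (23), neither can $k''$. Thus $k''>0$ on $(z_2,\infty)$, which contradicts the boundedness of $k$.

We conclude that $k'\ge0$. Since $k$ is analytic and not constant, it is strictly increasing.

For $\Delta<0$, the same three steps apply with the signs of $\varphi$, $\Xi$, $G$, $\ell'$, $1-\ell$, and $\ell-\ell_\infty$ reversed. In Step 2, take $z_*$ to minimize $\ell$.

Finally, for $\Delta>0$, we have $sw=k'+a+b\ell>\tau\ell>0$. Hence $0<v<\bar v$, and (8) gives $S>\bar S$. $\square$

For a given profile, the least and greatest roots of (17) increase strictly with $\theta$. So $\mathscr C(0)$ increases strictly with the herd coefficient in the corresponding equilibria.

### 4.3 The Uniqueness of the Profile

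We use two known facts about linear differential equations.

**(a)** [15, 16] Let a continuous tridiagonal coefficient matrix have positive entries directly above and below its diagonal. For a nonzero solution, outside a finite set of points, the first and last coordinates are nonzero and the number of sign changes among the coordinates is nonincreasing.

**(b)** [18] Let the coefficient matrix converge at $+\infty$ to a matrix with no eigenvalue on the imaginary axis. For a nonzero solution tending to zero, the distance to the stable subspace of the limit, divided by the norm of the solution, tends to zero. The same holds at $-\infty$ with the unstable subspace.

**Theorem 4.** *If (21) holds and $\beta_2<\beta_1$, there is exactly one profile. The Markov equilibria then correspond one-to-one to the roots of (17).*

*Proof.* By (18) and Theorem 3, every profile has $G\ge\bar vw-\ell>0$.

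Suppose that two profiles differ, and put $y=(y_1,y_2)=(f-\tilde f,\ k-\tilde k)$. Subtract their equations (13)–(14), using

$$w^2h-\tilde w^2\tilde h=(wh+\tilde w\tilde h)(w-\tilde w)+w\tilde w(h-\tilde h).$$

We obtain $y''=\mathbf A(z)y'+c(z)y$, where

$$c=2rw\tilde w>0,\qquad \mathbf A_{12}=\frac{2r}s(wf+\tilde w\tilde f)>0,\qquad \mathbf A_{21}=b\omega(G+\tilde G)>0.$$

Fact (a) therefore applies to $(y_1,y_1',y_2',y_2)$. Let $N(z)$ be its number of sign changes.

By Lemma 2, $y,y'\to0$ at both ends, and the coefficients have limits $\mathbf A_\pm$ and $c_\pm>0$. By (22), both off-diagonal entries of $\mathbf A_+$ are positive. The matrix $\mathbf A_-$ is upper triangular, with unit diagonal and a positive upper entry. Both matrices have real eigenvalues. Fact (b) gives

$$y'=\mathbf T_\pm y+o(|y|)\quad(z\to\pm\infty),\qquad \mathbf T_\pm=\tfrac12\Big(\mathbf A_\pm\mp\sqrt{\mathbf A_\pm^2+4c_\pm\mathbf I}\Big).$$

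The scalar functions $x\mapsto x\mp\sqrt{x^2+4c_\pm}$ have positive derivatives. Hence the off-diagonal part of $\mathbf T_\pm$ is a positive multiple of that of $\mathbf A_\pm$. The eigenvalues of $\mathbf T_+$ are negative, so its diagonal entries are negative. The first row of $\mathbf T_-$ is positive.

Near either end, $y_1$ and $y_2$ have constant signs. Changing the sign of $y$ if necessary, assume $y_1>0$ there.

- Near $+\infty$, if $y_2<0$, the signs are $(+,-,+,-)$, so $N=3$. If $y_2>0$, decay forces $y_1'<0$ at arbitrarily large $z$, and there $N=2$.
- Near $-\infty$, if $y_2<0$, decay forces $y_1'>0$ at arbitrarily negative $z$, and there $N=1$. If $y_2>0$, then $y_1'>0$ for all sufficiently negative $z$. Decay forces $y_2'>0$ at arbitrarily negative $z$, and there $N=0$.

This contradicts the monotonicity of $N$. $\square$

## 5 Self-Fulfilling Investment Herding

Although the profile is unique, equation (17) can have several roots.

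**Theorem 5.** *Let $\rho=1$, and fix $r$, $m_i$, and $\beta_i$ such that*

$$4\Delta\tau^2>\tau_2(2\tau-\tau_1)^2. \tag{26}$$

*There is $s_0$ with the following property. For every $s>s_0$, every $\theta>0$, and all $Y_0,\mu,x_2$, a nonempty open interval of initial funds $x_1$ supports at least three Markov equilibria. These equilibria are strictly ordered. Higher initial herding intensity gives higher initial consumption for followers, lower initial consumption for leaders, and lower initial aggregate consumption.*

*For $m_1=m_2$, condition (26) is $\beta_1/\beta_2>(1+\sqrt5)/2$.*

*Proof.* Condition (26) implies $\Delta>0$, and (21) holds for large $s$. Put

$$\delta=2r/\bar v^2,\qquad W=\bar vw,\qquad K=k-\tau/\delta,\qquad g=f-\Delta/\delta.$$

By Lemmas 2 and 3, $K\ge0$, the functions $K,K',g,g'$ vanish at $-\infty$, and $\delta k$ and $\delta f$ are bounded independently of $s$. By (11),

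$$\Phi'=\tau W+m_2\eta.$$

We claim that $\Phi'<0$ somewhere for all large $s$. Suppose instead that $\Phi'\ge0$ on $\mathbb R$ along a sequence with $\delta\to0$. All $O(\cdot)$ bounds below are uniform along this sequence.

**Step 1: Uniform derivative bounds.** By (16), (18), and Lemma 4,

$$W'\ge W^2-W-\tfrac14.$$

Thus $W<2$, since otherwise $W$ would blow up at a finite point. The assumption on $\Phi'$ now gives $-2\tau/m_2\le\eta<0$. Hence $f'=\eta+\tau_2\ell-\tau_1$ and $k'=\tau W-a-b\ell$ are $O(1)$, and $1-\ell=-e^z\eta=O(e^z)$.

**Step 2: The size of $K(0)$.** We have $\tau W=\tau+K'-b(1-\ell)$. So on $z\le0$, equation (14) reads

$$K''-K'=\delta W^2K+(K')^2/\tau+O(e^z).$$

Integrating over $(-\infty,0]$ and using $K\ge0$ gives

$$K(0)=O(1),\qquad \int_{-\infty}^0(K')^2dz=O(1),\qquad \int_{-\infty}^0(W-1)^2dz=O(1). \tag{27}$$

**Step 3: The size of $g(0)$.** On $z\le0$, equation (13) reads

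$$g''-g'-\delta W^2g=\Delta(W^2-1)+O(e^z).$$

Since $1-W^2=(1-W)^2+2W(1-W)$, we have

$$\Delta|g|\,|W^2-1|\le\delta W^2g^2+\big(\Delta|g|+\Delta^2/\delta\big)(W-1)^2.$$

Multiply the equation by $g$, integrate over $[-L,0]$, apply this inequality, and let $L\to\infty$. Using (27) and $\|g\|_\infty=O(1/\delta)$, we obtain

$$\tfrac12g(0)^2\le|g(0)g'(0)|+O(1/\delta)=O(1/\delta).$$

Hence $\delta g(0)\to0$. Together with Steps 1 and 2, this shows that $\delta f\to\Delta$ and $\delta k\to\tau$ locally uniformly.

**Step 4: The limit cannot exist.** By (15)–(16), $W'$ and $\ell'$ are $O(1)$. So a subsequence of $(W,\ell,K)$ converges locally uniformly on $\mathbb R$. The limit has $0\le W\le2$, $0\le\ell\le1$, and $K\ge0$, and it solves

$$\begin{aligned}
\tau(W'+W)&=(\tau+b\omega\Delta)W^2+bq\,\ell(\ell-1),\\
\ell'&=(1+q)\ell(\ell-1)+\omega\Delta W^2,\\
K'&=\tau W-a-b\ell.
\end{aligned}$$

As $z\to\infty$, the first equation becomes

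$$W'=W(W/W_*-1)+o(1),\qquad W_*=\frac\tau{2\tau-\tau_1}.$$

Every level other than $0$ and $W_*$ is eventually crossed in only one direction. So $W$ converges, and its limit is $0$ or $W_*$.

If $W\to0$, then $\limsup K'\le-a$, contradicting $K\ge0$. If $W\to W_*$, then (26) gives

$$\liminf_{z\to\infty}\ell'\ge-\frac14+\frac{\Delta W_*^2}{\tau_2}>0,$$

contradicting $\ell\le1$. This proves the claim.

**Step 5: The equilibria.** We have $\Phi(\pm\infty)=\pm\infty$, and $\Phi$ decreases somewhere. So every value in some open interval is attained at least three times. By (17) and Theorem 1, this gives the stated equilibria.

A larger root raises $C_1(0)=(z(0)-\ln\theta)/\beta_1$. The savings $A(0)=m_1x_1+m_2x_2$ are the same for all roots, so Theorem 3 shows that a larger root lowers $C(0)$. It therefore lowers $C_2(0)$ as well.

For equal masses, (26) becomes $(1-\ell_\infty)(1+\ell_\infty)^2>1$. This is equivalent to $\ell_\infty^2+\ell_\infty<1$, where $\ell_\infty=\beta_2/\beta_1$. $\square$

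The result has the following interpretation. Cautious followers pay a premium to transfer risk to the leaders. If strong herding is expected, that premium is low, so the followers can consume more. Their marginal utility falls, conformity gains weight, and the expectation is confirmed. The leaders lose premium income and cut their total consumption by more than the followers raise theirs.

By (17), reducing $\theta$ shifts the interval of initial funds in Theorem 5 without shortening it. Thus a policy that weakens herding changes which economies have multiple equilibria, but does not remove the possibility.

## 6 Conclusion

We cleared the stock market in a leader–follower herding model with exponential utilities and a fixed interest rate. An equilibrium always exists, and every equilibrium with herding has lower aggregate consumption than the rational economy would have at the same savings and dividend. Under (21), following a less risk-averse leader overprices the stock in every Markov equilibrium. If (26) also holds and the dividend is volatile enough, identical endowments can support different levels of herding and consumption.

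We have not shown that (26) is necessary. Uniqueness of the profile outside Theorem 4 and the classification of non-Markov equilibria remain open.
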